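# Decomposing Shortest-Path Distance on Random Regular Graphs via the Laplacian Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest-path distances and Laplacian eigenvectors are the two standard sources of positional information on a graph, and anchor-based methods convert one into the other. We determine how they are related on a random $r$-regular graph of fixed degree $r\ge3$. The centred distance matrix splits into an explicit filter of the Laplacian and a residual that is asymptotically orthogonal to every such filter. On cubic graphs the filter carries about 83.5% of the variance of the distance. The residual affects the spectrum as a Wigner matrix with an explicit variance profile would. This gives the limiting spectral distribution of the distance matrix and the overlaps of its eigenvectors with the Laplacian eigenvectors. The limit is symmetric, has an inverse cubic tail, and oscillates with $\log n$. Consequently, asymptotically half of the distance eigenvalues are positive, and no embedding of dimension $o(n)$ with a bilinear or squared-Euclidean decoder predicts distances better in mean square than a constant. The proof is an integration by parts in which one switching inserts a long walk at its midpoint.

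## I. Introduction

Many graph learning methods need to know where a node is. Distance encodings describe a node by its shortest-path distances to other nodes [4]. Spectral encodings describe it by Laplacian eigenvectors, or by the diffusion distances built from them [5].

Yan, Xie, Liu and Wang [1] propose to pass from the first description to the second on random regular graphs. They apply a scalar link function to observed shortest-path distances, treat the results as diffusion distances, and trilaterate in spectral coordinates. Their comparison with the infinite tree covers radii below $\frac12\log_{r-1}n$. However, almost every pair of nodes, including a typical anchor and source, lies at distance $\log_{r-1}n+O(1)$. At that scale two nodes are joined by a random number of competing paths, and the tree no longer describes their distance.

**Motivation:** *At the scale of typical pairs, how much of the shortest-path distance is a function of the Laplacian, and what is the rest?*

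We answer both parts for the distance itself and for every link function of polynomial growth. The idea is that the distance is a nonlinear function of the numbers of non-backtracking walks of each length, and these numbers are entries of polynomials in the Laplacian. The linear part of that function is therefore a spectral filter. The main work is to show that the nonlinear part behaves like independent noise, although it is a deterministic function of the same graph.

**Outline & Primary Contributions:** Section II reviews related work and Section III defines the limiting objects. Section IV states and proves the main theorem. Section V derives its consequences, and Section VI discusses limitations. The contributions are as follows.

1. We find the best approximation of the distance matrix by a Laplacian kernel, its exact error, and the variance profile of the residual.
2. We determine the limiting spectral distribution of the distance matrix, jointly with the overlaps between its eigenvectors and those of the Laplacian.
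3. We deduce the inertia and energy of the distance matrix, and show that its best approximation of rank $\varepsilon n$ explains a fraction of order $\varepsilon^{1/3}$ of its variance.

## II. Literature Review

### A. Distance and Spectral Encodings

Follow-up work to [1] studies node localization from anchor distances and quantized spectral coordinates, through counting bounds [2] and collision estimates [3]. These papers ask whether a code separates nodes. They do not compare the distance matrix with the Laplacian. We take our question from [1], but use no result of [1]–[3].

### B. Distance Matrices

Graham and Pollak [7] showed that the distance matrix of a tree has exactly one positive eigenvalue. Graham and Lovász [8] asked whether positive distance eigenvalues can ever outnumber negative ones, and Azarija [9] showed that they can. The subject is surveyed in [10]. Distance matrices of random points on manifolds are studied in [11].

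For sparse random graphs, the law of a single distance is known, including its oscillation with $\log n$ [12], [13]. Lubetzky and Peres [14] derive its concentration from a spectral bound, and we reuse their argument in Lemma 2(d).

### C. Nonlinear Random Matrices

Cheng and Singer [17] and Fan and Montanari [18] analyse entrywise functions of Gram matrices by Hermite expansion. The linear term preserves the original structure, and the higher terms act as Wigner noise. Our decomposition is a Poisson analogue of theirs. Our limit solves an equation of the type studied in [19], and we reach it by the resolvent method of [20]. Switchings were combined with Stein's method for short cycles by Johnson [22].

### D. Limitations and Gap Analysis

The closest spectral results are those of Stephan and Massoulié [15] and Abbe et al. [16]. They treat the matrices $\mathbf 1\{\mathrm{SPD}=\ell\}$ and $\mathbf 1\{\mathrm{SPD}\le\ell\}$ on sparse block models, when $\ell$ is a small fraction of the typical distance. In that range paths are almost always unique. At the typical distance the nonlinear part is as large as the linear part, and the $n^2$ entries are generated by only $O(n)$ random edges. To our knowledge, the limiting spectrum of the distance matrix has not previously been found for any bounded-degree random regular graph.

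## III. Preliminaries

### A. Graphs and Notations

Fix $r\ge3$, put $q=r-1$, and let $G\sim\mathcal G_{n,r}$ be a uniform simple $r$-regular graph on $[n]$. It has adjacency matrix $A$, Laplacian $L=I-A/r$ and distance matrix $D=(\mathrm{SPD}(u,v))$. We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\tau=\frac1n\operatorname{tr}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

Let $\phi_\alpha$ be orthonormal eigenvectors of $A$, hence of $L$, with adjacency eigenvalues $r=\lambda_1\ge\dots\ge\lambda_n$. Write $\lambda_\alpha=2\sqrt q\cos\theta_\alpha$, taking $\theta_\alpha=0$ or $\pi$ for eigenvalues above or below $[-2\sqrt q,2\sqrt q]$. In the variable $\theta\in[0,\pi]$ the Kesten–McKay law is
$$\rho(d\theta)=\frac{2r}{\pi q}\,\frac{\sin^2\theta}{|e^{\mathrm i\theta}-q^{-1}e^{-\mathrm i\theta}|^2}\,d\theta .$$

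The matrix $A_\ell$ counts non-backtracking walks of length $\ell$. All walks below are non-backtracking. It is standard [24] that $A_\ell$ is a polynomial in $A$, whose value at $2\sqrt q\cos\theta$ is $p_0=1$ for $\ell=0$ and otherwise
$$p_\ell(\theta)=q^{\ell/2}\,\operatorname{Im}\big[e^{\mathrm i\ell\theta}(e^{\mathrm i\theta}-q^{-1}e^{-\mathrm i\theta})\big]/\sin\theta.\tag{1}$$
Thus $|p_\ell|\le2(\ell+1)q^{\ell/2}$. The $p_\ell$ are orthogonal under $\rho$, with squared norms $n_0=1$ and $n_\ell=rq^{\ell-1}$. Put $A^\circ_\ell=A_\ell-n_\ell J/n$.

Let $h=\lfloor\log_qn\rfloor$ and $\gamma_n=q^h/n$. A *link* is a nonconstant function $f:\mathbb Z\to\mathbb R$ of at most polynomial growth. Define
$$D_f(u,v)=f(\mathrm{SPD}(u,v)-h).$$
The link $f(k)=k$ gives $D-hJ$.

Let $\mathcal S$ be the space of matrices $M(u,v)+x(u)+x(v)$, where $M$ commutes with $L$ and $x$ is any vector. It contains every spectral filter, every full or truncated squared diffusion distance, and the resistance distance.

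### B. The Poisson Model

For $\gamma\in[1/q,1]$ and $k\in\mathbb Z$, set $\mu_k=rq^{k-1}\gamma$ and $\Lambda_k=\sum_{l\le k}\mu_l=\Lambda_0q^k$.

Fix a path of length $s$ from the root of the $r$-regular tree. Let $j_s$ be the number of steps for which a uniformly random walk from the root follows it, so that $\mathbb P(j_s\ge j)=1/(rq^{j-1})$ for $1\le j\le s$. Put $\beta_s=s-2j_s$. Direct summation gives
$$\mathbb P(\beta_s=d)\le q^{-(s-d)/2},\qquad \mathbb Eq^{-\beta_s}=1,\qquad \mathbb Eq^{-\beta_s/2}\le(s+1)q^{-s/2}.\tag{2}$$

Given $s,t\ge0$, let $\beta=\beta_s+\beta'_t$ with independent summands. Take a Poisson process on $\mathbb Z^2$ with intensity $\mu_k\mathbb P(\beta=k'-k)$ at $(k,k')$, and write $\mathbb E^{s,t}$ for its expectation. A point represents a walk of length $h+k$ whose length becomes $h+k'$ when its endpoints move by $s$ and $t$ steps.

Let $\mathsf N_k$ and $\mathsf N'_k$ count the points with first, respectively second, coordinate $k$. By (2), each of the sequences $\mathsf N$ and $\mathsf N'$ has independent $\mathrm{Poisson}(\mu_k)$ coordinates. For a centred function $w$, put
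$$\kappa_{w,x}(s,t)=\mathbb E^{s,t}[w(\mathsf N)x(\mathsf N')].$$

### C. The Filter and the Variance Profile

Let $\delta=\min\{k:\mathsf N_k>0\}$, and let $f(\delta)$ have mean $\bar f$ and variance $\sigma^2$. Write $f'_l=f(l+1)-f(l)$. Since $\mathbb P(\delta>l)=e^{-\Lambda_l}$, projection onto the affine functions of $\mathsf N$ gives
$$f(\delta)=\bar f+\sum_kc_k(\mathsf N_k-\mu_k)+w_f,\qquad c_k=-\sum_{l\ge k}f'_le^{-\Lambda_l}.$$
The linear part has variance $\sigma_1^2=\sum_kc_k^2\mu_k$. The *filter* and the *residual* are
$$F=\sum_{|k|<h}c_kA^\circ_{h+k},\qquad W=D_f-\bar fJ-F .$$
The amplitude of the filter is
$$g(\theta)=\sqrt\gamma\,\frac{e^{\mathrm i\theta}-q^{-1}e^{-\mathrm i\theta}}{\sin\theta}\,\hat c(\theta),\qquad \hat c(\theta)=\sum_kc_kq^{k/2}e^{\mathrm ik\theta}.$$

Put $\kappa=\kappa_{w_f,w_f}$. Let $\Lambda_{l,l'}=\mathbb E\Lambda_{\min(l,l'-\beta)}$ be the total intensity of $\{k\le l,\ k'\le l'\}$. Computing the void probabilities and subtracting the linear parts gives
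$$\kappa(s,t)=\sum_{l,l'}f'_lf'_{l'}\,e^{-\Lambda_l-\Lambda_{l'}}\big(e^{\Lambda_{l,l'}}-1-\Lambda_{l,l'}\big).$$
The *variance profile* is
$$S(\theta,\theta')=\sum_{s,t\ge0}\kappa(s,t)\,p_s(\theta)p_t(\theta').$$
This series converges uniformly by Lemma 6. We write $(Sm)(\theta)=\int S(\theta,\theta')m(\theta')\rho(d\theta')$.

## IV. Theoretical Analysis

### A. Main Result

**Theorem 1.** *Fix $r\ge3$ and a link $f$. Let $G\sim\mathcal G_{n,r}$, and let $n\to\infty$ along a sequence with $\gamma_n\to\gamma$. The following limits hold in probability.*

*(i) (Best Laplacian kernel) We have $n^{-2}\|D_f-\bar fJ\|_F^2\to\sigma^2$ and*
$$n^{-2}\min_{M\in\mathcal S}\|D_f-M\|_F^2\ \to\ \sigma^2-\sigma_1^2>0.$$
*The minimum is attained asymptotically by $\bar fJ+F$.*

*(ii) (Residual) The measure giving mass $n^{-2}\langle\phi_\alpha,W\phi_{\alpha'}\rangle^2$ to each point $(\theta_\alpha,\theta_{\alpha'})$ converges weakly to $S\,\rho\otimes\rho$.*

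*(iii) (Distance spectrum) Up to $\rho$-null sets, there is a unique family of probability measures $\nu_\theta$ whose Stieltjes transforms $m(\theta,z)=\int(\omega-z)^{-1}\nu_\theta(d\omega)$ satisfy, for $\operatorname{Im}z>0$,*
$$m(\theta,z)=\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{|g(\theta)|\cos\vartheta-z-(Sm)(\theta,z)}=\frac{-1}{\sqrt{(z+Sm)^2-|g|^2}}.\tag{3}$$
*Let $(\omega_\alpha,\psi_\alpha)$ be orthonormal eigenpairs of $D_f/\sqrt n$. The measure giving mass $n^{-1}\langle\phi_\alpha,\psi_{\alpha'}\rangle^2$ to each point $(\theta_\alpha,\omega_{\alpha'})$ converges weakly to $\rho(d\theta)\nu_\theta(d\omega)$. In particular, the empirical spectral distribution of $D_f/\sqrt n$ converges to $\nu=\int\nu_\theta\,\rho(d\theta)$.*

### B. Setup and Conventions

We write $X\lesssim Y$ if $X\le h^CY$ for some constant $C$ and all large $n$. A quantity is *negligible* if it is $O(h^{-C})$ for every $C$, and $\approx$ denotes equality up to a negligible error. Put $s_0=\lfloor\sqrt h\rfloor$. Then $q^{s_0}=n^{o(1)}$ and $q^{-s_0}$ is negligible. Until Section IV-E, the Poisson model is taken with $\gamma_n$ in place of $\gamma$.

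We work in the configuration model. The $rn$ half-edges are matched uniformly, and $\bar e$ is the partner of $e$. A walk never leaves a vertex through the half-edge by which it arrived. The graph is simple with probability bounded away from zero, and it then has law $\mathcal G_{n,r}$ [26].

We use the following consequence of the rigidity theorem of Huang, McKenzie and Yau [23, Thm. 1.1]. *For large $n$, with probability at least $1-n^{-0.9}$ under $\mathcal G_{n,r}$, every $\lambda_\alpha$ with $\alpha\ge2$ is within $n^{-1/2}$ of the upper $\alpha/n$-quantile of the Kesten–McKay law.* Let $\mathcal E$ be the event that $G$ is simple and has this property.

Fix an integer $K$, and let $N(u,v)=(A_{h+k}(u,v))_{|k|\le K}$. A real function $x$ of this vector, possibly depending on $n$, is *admissible* if it is bounded by a fixed polynomial. Let $\tilde x$ equal $x$ on $\{0,\dots,h\}^{2K+1}$ and zero elsewhere. Define the symmetric matrix
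$$[x](u,v)=\tilde x(N(u,v)).$$
Its entries are $\lesssim1$. In the Poisson model, replacing $x$ by $\tilde x$ changes expectations by less than any power of $1/n$.

Let $U_i(u,e)$ count the walks of length $i$ from the vertex of $e$ to $u$ that do not start with $e$. The matrix $U_i$ has column sums $q^i$ and row sums $rq^i$, and
$$A_{i+j+1}(u,v)=\sum_eU_i(u,e)U_j(v,\bar e),\tag{4}$$
$$U_iU_{i'}^{\top}=rq^i\sum_{s\le i+i'}\mathbb P(\beta_s=i'-i)\,A_s.\tag{5}$$
Identity (4) splits a walk at an edge. For (5), fix a lift of $u$ in the universal cover and a lift of $u'$ at distance $s$ from it. The contributing half-edges are the last steps of those walks of length $i+1$ from $u$ that follow the path to $u'$ for exactly $(s+i-i')/2\le i$ steps. There are $rq^i\,\mathbb P(\beta_s=i'-i)$ such walks.

**Lemma 2.** *The following hold on $\mathcal E$.*

*(a) For $\ell\le4h$, $\|A^\circ_\ell\|\lesssim q^{\ell/2}$ and $\|A_\ell^\circ\|_F^2\le Cnq^\ell$. For $s\le s_0$, $\|A_s\|_F^2\le Cnq^s$ and $\tau(A_s)=\mathbf 1_{s=0}+O(n^{-1/3})$.*

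*(b) For $i,i'\le h+K$, $\|U_iU_{i'}^\top-rq^{i+i'}J/n\|\lesssim q^{(i+i')/2}$ and $\|U_i(\cdot,e)\|^2\lesssim q^i$.*

*(c) For $s\le2h$ and every matrix $M$, $\|A_s\circ M\|\lesssim q^{s/2}\|M\|$.*

*(d) For $k\ge0$, at most $Cq^{-k}n^2$ pairs have $|\mathrm{SPD}(u,v)-h|\ge k$.*

*Proof.* (a) On the $n^{-1/2}$-neighbourhood of $[-2\sqrt q,2\sqrt q]$, the polynomial $q^{-\ell/2}p_\ell$ and its derivative are $\lesssim1$. On $\mathcal E$, averaging a function over $\lambda_2,\dots,\lambda_n$ gives its Kesten–McKay integral up to $O(n^{-1/2})$ times its $C^1$ norm. Apply this to $p_\ell$ and $p_\ell^2$.

(b) By (2), the coefficient of $A_s$ in (5) is at most $rq^{(i+i'-s)/2}$, so (a) gives the first bound. With $i'=i$ it shows that $U_i$ is within operator norm $\lesssim q^{i/2}$ of the matrix with constant entries $q^i/n$. This gives the second bound.

(c) Use $\|A_s^\circ\circ M\|\le\|A_s^\circ\|\|M\|$ and $n_s/n\le Cq^{s/2}$.

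(d) At most $Cnq^{h-k}$ pairs have distance at most $h-k$. A pair at distance more than $h+k$ has $A^\circ_{h+k}(u,v)=-\mu_k$. By (a), there are at most $Cq^{-k}n^2$ such pairs when $k\le3h$. At $k=3h$ this bound is less than one. ∎

### C. Switching and Poisson Approximation

Choose half-edges $a,b$ independently and uniformly. Let $G'$ be obtained by replacing the edges $a\bar a,b\bar b$ with $ab,\bar a\bar b$, and let $G'=G$ if $a=b$. Call these four edges *modified*. A prime on a matrix means that it is evaluated in $G'$.

For fixed $a\ne b$, the graph $G'$ has the law of $G$ conditioned to contain $ab$. Hence $G'$ and $G$ have the same unconditional law, and for any function $\Phi$,
$$\mathbb E\sum_e\Phi(G,e,\bar e)=\frac{(rn)^2}{rn-1}\,\mathbb E\big[\mathbf 1_{a\ne b}\,\Phi(G',a,b)\big].\tag{6}$$

Let $\mathcal D$ be the event that $a,\bar a,b,\bar b$ lie at four distinct vertices. It fails with probability $O(1/n)$. The switching destroys simplicity with probability $O(1/n)$. Since $G$ and $G'$ have the same law, exactly one of them lies in $\mathcal E$ with probability $O(n^{-0.9})$.

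A *probe of type $(e,i)$*, where $e\in\{a,\bar a,b,\bar b\}$ and $i\le2h$, is a walk of length $i$ from the vertex of $e$ that does not start with $e$. It is specified by a uniform code in $[q]^i$ and may be run in $G$ or $G'$. In $G$, its endpoint has law $q^{-i}U_i(\cdot,e)$. Two probes are *equal* if their types and codes agree.

Condition on $\mathcal D$. Run at most four probes with independent codes, one after another, revealing the matching as needed. A *collision* is a newly revealed edge that leads to a vertex already seen. The four initial vertices count as seen.

**Lemma 3.** *(a) A collision occurs with probability $\lesssim1/n$. If none occurs, each probe follows the same path in both graphs, and only equal probes share an endpoint.*

*(b) Suppose the last two probes have length at least $\ell$. The probability that a collision occurs and each of these two ends at the endpoint of an earlier probe is $\lesssim n^{-2}+n^{-1}q^{-\ell}$.*

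*Proof.* There are $O(h)$ steps, and each is a collision with conditional probability $O(h/n)$. Without collisions, the probes move outward in four disjoint trees. This proves (a).

For (b), two or more collisions have probability $\lesssim n^{-2}$. Suppose there is exactly one. Then one of the last two probes makes no collision. Since it ends at a vertex seen before it started, it reveals no new edge. It therefore stays in a known graph with at most one cycle. Such a graph has at most two walks of a given length between two given vertices, so this has conditional probability $O(q^{-\ell})$. The collision occurs during another probe, with conditional probability $\lesssim1/n$. Multiply the two bounds in chronological order. ∎

A *crossing* is a tuple $(e,e',i,j)$, where $(e,e')$ is an orientation of a modified edge and $i+j\le h+K$. Its *weight* at $(u,v)$ is $U_i(u,e)U_j(v,e')$.

**Lemma 4.** *(a) For $1\le s\le2h$ and each $v$, $\mathbb E\,\mathbf 1_{\mathcal E}\sum_uA_s(u,v)^3\lesssim q^s+q^{3s}/n^2$.*

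*(b) On $\mathcal D$, replacing $U$ by $U'$ changes the weights of a crossing by a total of $\lesssim1$ in expectation, summed in absolute value over $(u,v)$. If $Z$ is the sum of the weights of a set of crossings with $i,j\ge\ell$, then*
$$\mathbb E\,\mathbf 1_{\mathcal D}\sum_{u,v}Z(u,v)\big(Z(u,v)-1\big)\lesssim1+nq^{-\ell}.$$

*(c) Let $u_1,v_1$ be the endpoints of probes of types $(a,i)$ and $(b,j)$ in $G$, where $i,j\ge h/3$ and $i+j<h+3s_0$. Let $u_2,v_2$ be independent uniform vertices. Consider walks of length at most $h+3s_0$ from $\{u_1,u_2\}$ to $\{v_1,v_2\}$. With probability $1-O(n^{-1/5})$, the only difference between $G$ and $G'$ is one new walk from $u_1$ to $v_1$, formed by the two probes and the edge $ab$.*

*Proof.* (a) By Lemma 3, three probes of type $(a,s)$ share an endpoint with probability $\lesssim q^{-2s}+n^{-2}+n^{-1}q^{-s}$. Multiply by $q^{3s}$. Then use $A_s(u,v)=q^{-1}\sum_{e\text{ at }v}U_s(u,e)$, together with $\mathbb P(\mathcal D\mid G,a)\ge\frac12$ for simple $G$.

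(b) There are $\lesssim n$ pairs of codes, so Lemma 3(a) gives the first claim. The sum in the second claim counts two distinct pairs of probes with the same pair of endpoints. This forces a collision. There are $\lesssim n^2$ choices, so Lemma 3(b) gives the bound.

(c) We may assume that $\mathcal D$ holds and that the two given probes make no collision. Any other walk present in only one graph splits at a modified edge into two probes. There are $n^{1+o(1)}$ choices of their types and codes.

By Lemma 3(a), with probability $1-n^{-3/4+o(1)}$ neither $u_1$ nor $v_1$ is the endpoint of a probe of length below $h/4$. For longer probes, Lemma 3(b) bounds the expected number of extra walks from $u_1$ to $v_1$ by $n^{-1/4+o(1)}$.

For $(u_1,v_2)$, the probe ending at $u_1$ either equals the given one, which leaves at most $n^{2/3+o(1)}$ choices, or requires a collision. The other probe ends at $v_2$ with probability $1/n$. The expected number of walks is thus at most $n^{-1/3+o(1)}$. The pair $(u_2,v_1)$ is symmetric, and $(u_2,v_2)$ contributes $n^{-1+o(1)}$. ∎

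Define
$$Q_{s,t}(Y,V;M_1,M_2)=n^{-2}\operatorname{tr}\big[(A_s\circ M_1)\,Y\,(A_t\circ M_2)\,V\big].$$

**Lemma 5.** *(a) For independent uniform $u,v$, the vector $N(u,v)$ is within total variation distance $O(n^{-1/6})$ of $(\mathsf N_k)_{|k|\le K}$. If $y$ is admissible and $\mathbb Ey(\mathsf N)=0$, then $\mathbb E\operatorname{tr}[y]^4\lesssim n^{4-1/6}$.*

*(b) Let $y,x$ be admissible and $s,t\le s_0$. Let $M_1,M_2$ be any random matrices with entries $\lesssim1$. Then, for large $n$,*
$$\mathbb E\,\Big|Q_{s,t}([y],[x];M_1,M_2)-\mathbb E^{s,t}[y(\mathsf N)x(\mathsf N')]\,\tau(A_sM_1)\tau(A_tM_2)\Big|\le n^{-1/30}.$$

*Proof.* Encode a walk of length $s_0$ from a given vertex by an element of $\Xi=[r]\times[q]^{s_0-1}$. Take independent uniform vertices $u_1,u_2,v_1,v_2$. For each of the four pairs $(u_p,v_{p'})$, each $|k|\le3s_0$ and each $\xi,\xi'\in\Xi$, count the walks of length $h+k$ between the pair whose two ends have codes $\xi$ and $\xi'$. Let $\mathbf N=(\mathbf N_\iota)$ collect these $n^{o(1)}$ counts.

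We first show that $\mathbf N$ is within distance $O(n^{-1/6})$ of independent Poisson variables with means $\mu_\iota=\mu_k/|\Xi|^2$. By the Stein–Chen method [21], the total variation distance is at most
$$\sum_\iota\ \sup_{|\varphi|\le1}\big|\mathbb E\,\mathbf N_\iota\varphi(\mathbf N-\mathbf e_\iota)-\mu_\iota\mathbb E\varphi(\mathbf N)\big|,$$
where $\mathbf e_\iota$ is a unit vector.

Take an index $\iota$ belonging to $(u_1,v_1)$, and write $h+k=i+j+1$ with $|i-j|\le1$. Split each walk as in (4) and apply (6). The first expectation becomes $\mu_k(1+O(1/n))$ times
$$\mathbb E\big[\mathbf 1_{a\ne b}\,\mathbf 1\{\text{the end codes are }\xi,\xi'\}\,\varphi(\mathbf N'-\mathbf e_\iota)\big],$$
where $u_1,v_1$ are now the endpoints of probes of types $(a,i)$ and $(b,j)$ in $G'$.

By Lemmas 3(a) and 4(c), at a cost $O(n^{-1/5})$ we may run the probes in $G$ and replace $\mathbf N'-\mathbf e_\iota$ by $\mathbf N$. Given $G$, the reversed probes are independent uniform walks from independent uniform vertices. The last display is therefore $|\Xi|^{-2}\mathbb E\varphi(\mathbf N)+O(n^{-1/5})$. Summing over $\iota$ proves the claim, and (a) follows.

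For (b), fix codes of lengths $s$ and $t$. Let $u^*,v^*$ be the vertices they lead to from $u,v$. Concatenating and cancelling backtracks gives a bijection between walks from $u$ to $v$ and walks from $u^*$ to $v^*$. For walks of length $h+k$ with $|k|\le3s_0$, the change in length depends only on the end codes. For uniform end codes it has the law of $\beta_s+\beta_t'$.

Thus $(N(u,v),N(u^*,v^*))$ is a function of the counts above, and its Poisson version is the model of Section III-B. The matrix
$$M_0(u,v)=[y](u,v)\,[x](u^*,v^*)-\mathbb E^{s,t}[y(\mathsf N)x(\mathsf N')]$$
therefore satisfies $\mathbb E\|M_0\|^4\le\mathbb E\operatorname{tr}(M_0M_0^\top)^2\lesssim n^{4-1/6}$. Test $M_0$ against the vectors $(M_1(u^*,u))_u$ and $(M_2(v,v^*))_v$, which have norm $\lesssim\sqrt n$. Summing over the $n^{o(1)}$ pairs of codes proves (b). ∎

For a multi-index $\mathbf d$, let $C_{\mathbf d}$ be the product of the monic Charlier polynomials of degrees $d_k$ with parameters $\mu_k$. These products form an orthogonal basis of $L^2(\mathsf N)$, and
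$$C_{\mathbf d+\mathbf e_k}(N)=N_k\,C_{\mathbf d}(N-\mathbf e_k)-\mu_kC_{\mathbf d}(N).\tag{7}$$

**Lemma 6.** *If $w$ is orthogonal to the affine functions of $\mathsf N$, then*
$$|\kappa_{w,x}(s,t)|\le(s+1)^2(t+1)^2q^{-s-t}\,\|w\|_2\|x\|_2 .$$
*Moreover, $\kappa_{w,x}=0$ when $x$ is affine.*

*Proof.* In $L^2$ of the intensity measure, let $\mathcal H$ and $\mathcal H'$ be the functions of the first and second coordinate. Since $\mu_k=q^{-\beta/2}\sqrt{\mu_k\mu_{k+\beta}}$, Cauchy–Schwarz and (2) bound the cosine of the angle between $\mathcal H$ and $\mathcal H'$ by
$$\epsilon=\min\{1,(s+1)(t+1)q^{-(s+t)/2}\}.$$
The Charlier polynomials of total degree $p$ in $\mathsf N$ and in $\mathsf N'$ are $p$-fold Wiener–Itô integrals, with kernels in $\mathcal H^{\otimes p}$ and $\mathcal H'^{\otimes p}$ respectively. By the isometry for these integrals [25], different degrees are orthogonal, and degree $p$ has correlation at most $\epsilon^p$. Only $p\ge2$ occurs in $w$. ∎

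### D. Integration by Parts

Call an admissible $y$ *tame* if for every $C$ there is a $C'$ such that, for large $n$,
$$[y]=Y_1+Y_2,\qquad \|Y_1\|\le h^{C'}\sqrt n\ \text{ on }\mathcal E,\qquad \mathbb E\,\mathbf 1_{\mathcal E}\|Y_2\|_F^2\le h^{-C}n^2.$$
The next proposition assumes tameness in one degree. Lemma 8 then removes the assumption by induction.

**Proposition 7.** *Let $y=C_{\mathbf d}$ be tame with $|\mathbf d|\ge1$, and let $w=C_{\mathbf d+\mathbf e_k}$, all indices lying in $[-K,K]$. Suppose that:*

- *$x$ is admissible, $\operatorname{Im}z\ge1$, and $R=([x]/\sqrt n-z)^{-1}$;*
- *$B=\chi(A)$, where $\chi$ is supported in $[-r-1,r+1]$ and $\|\chi\|_{C^3}\lesssim1$;*
- *$\zeta=\zeta(G)$ is a scalar with $|\zeta|\lesssim1$ on $\mathcal E$, and $|\zeta'-\zeta|\le n^{-0.49}$ whenever $G,G'\in\mathcal E$.*

*Put*
$$\mathrm{Err}=\frac{\tau([w]RB)}{\sqrt n}+\sum_{s,t\le s_0}\kappa_{w,x}(s,t)\,\tau(A_sRB)\,\tau(A_tR).\tag{8}$$
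*Then $\mathbb E[\mathbf 1_{\mathcal E}\,\zeta\,\mathrm{Err}]$ is negligible, uniformly in $z$.*

*Proof.* Put $H=\mathbf 1_{\mathcal E}\zeta RB$, $\Delta=[x]'-[x]$ and $\Omega=\mathcal D\cap\{G,G'\in\mathcal E\}$.

Only $\lesssim n$ walks of length at most $h+K$ use a modified edge. Hence $\|\Delta\|_F\lesssim\sqrt n$ and $\|R'-R\|_F\lesssim1$. Fourier inversion and the bound $\|e^{\mathrm itA'}-e^{\mathrm itA}\|_1\le|t|\,\|A'-A\|_1$ give $\|B'-B\|_1\lesssim1$. Thus $\|H'-H\|_F\lesssim n^{0.01}$ on $\Omega$.

Write $h+k=i+j+1$ with $|i-j|\le1$. Define
$$Y=[y],\qquad Y^-=[y(\cdot-\mathbf e_k)],\qquad Z_0(u,v)=U_i(u,a)U_j(v,b),\qquad T=Z_0\circ Y.$$
The absolute values of the entries of $T$ sum to $\lesssim n$, and its rank is $\lesssim\sqrt n$. On $\mathcal E$, Lemma 2(b) gives $\|T\|_F\lesssim\sqrt n$. Let $\mathbb E_{ab}$ denote averaging over $a,b$ with $G$ fixed. Then $\mathbb E_{ab}Z_0=\mu_kJ/(rn)$.

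**Step 1: Inserting a walk.** By (7), $[w]=A_{h+k}\circ Y^--\mu_kY$. Apply (4) and (6) to the first term, and replace $U'$ by $U$ using Lemma 4(b). With $T^\flat=Z_0\circ(Y^-)'$, this gives
$$n^{-3/2}\,\mathbb E\operatorname{tr}([w]H)\approx rn^{-1/2}\,\mathbb E\big[\operatorname{tr}(T^\flat H')-\operatorname{tr}(TH)\big].$$
The traces on the right are $\lesssim n$, so events of probability $O(n^{-0.9})$ may be discarded.

We have $(Y^-)'(u,v)=Y(u,v)$ whenever $N'(u,v)=N(u,v)+\mathbf e_k$ and $N_k(u,v)\ne h$. Lemmas 4(c), 5(a) and 4(b) therefore give
$$\mathbb E\sum_{u,v}|T^\flat-T|(u,v)\lesssim n^{5/6},\qquad \mathbb E\,\mathbf 1_{\mathcal D}\|T^\flat-T\|_F^2\lesssim n^{5/6}.$$
By the second bound, $\operatorname{tr}((T^\flat-T)(H'-H))$ contributes negligibly.

The matrix $rn\,\mathbb E_{ab}(T^\flat-T)$ has entries $\lesssim1$. By the first bound, its expected squared Frobenius norm is $\lesssim n^{11/6}$. Since $H$ does not depend on $a,b$ and $\|H\|_F\lesssim\sqrt n$, the term $\operatorname{tr}((T^\flat-T)H)$ contributes $\lesssim n^{-1/12}$. Hence
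$$n^{-3/2}\,\mathbb E\operatorname{tr}([w]H)\approx rn^{-1/2}\,\mathbb E\,\mathbf 1_\Omega\operatorname{tr}\big(T(H'-H)\big).\tag{9}$$

**Step 2: Linearizing the resolvent.** We claim that
$$\mathbb E\,\mathbf 1_\Omega\|T\|\lesssim n^{1/2-1/24}.\tag{10}$$
Let $T_0(u,v)=\sqrt{Z_0(u,v)}\,Y(u,v)$. Lemma 4(b) gives $\mathbb E\,\mathbf 1_{\mathcal D}\|T-T_0\|_F^2\lesssim\sqrt n$. Also
$$\mathbb E_{ab}\operatorname{tr}(T_0T_0^\top)^2=\frac1{(rn)^2}\sum(U_iU_i^\top)(u,u')\,(U_jU_j^\top)(v,v')\,Y(u,v)Y(u,v')Y(u',v)Y(u',v').$$
On $\mathcal E$, Lemma 2(b) lets us replace $U_iU_i^\top$ and then $U_jU_j^\top$ by their constant parts, at a cost $\lesssim n^{3/2}$. What remains is $O(n^{-2}\operatorname{tr}Y^4)$, whose mean is $\lesssim n^{2-1/6}$ by Lemma 5(a). This proves (10).

On $\Omega$,
$$H'-H=(\zeta'-\zeta)R'B'+\zeta R'(B'-B)+\frac\zeta nR'\Delta R\Delta RB-\frac\zeta{\sqrt n}R\Delta RB .$$
The first term is negligible in (9), because $\|T\|_1\lesssim n^{3/4}$. The next two have trace norm $\lesssim1$, so they are negligible by (10). Thus (9) is
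$$\approx-\frac rn\,\mathbb E\,\mathbf 1_\Omega\,\zeta\operatorname{tr}(TR\Delta RB).\tag{11}$$

**Step 3: Expanding $\Delta$ over crossings.** Consider the $O(h)$ crossings $(e,e',i',j')$ with $i',j'\ge s_0$ and $i'+j'+1=h+k'$, where $|k'|\le K$. To each attach the matrix
$$V(u,v)=\tilde x(N(u,v)\pm\mathbf e_{k'})-\tilde x(N(u,v)),$$
with sign $+$ for a new edge and $-$ for an old one. Let $Z$ be the sum of their weights. Let $\tilde\Delta$ be the sum of their weights multiplied entrywise by the attached matrices.

Let $O$ be the set of endpoints, in either graph, of probes shorter than $s_0$. It has $n^{o(1)}$ elements. Suppose $u,v\notin O$, $Z(u,v)\le1$, and no weight at $(u,v)$ changes when $U$ is replaced by $U'$. Then at most one walk counted by $N(u,v)$ or $N'(u,v)$ is created or destroyed, and $\Delta(u,v)=\tilde\Delta(u,v)$.

At every pair, $|\Delta-\tilde\Delta|\lesssim1+Z$. By Lemma 4(b), the part of $\Delta-\tilde\Delta$ outside the rows and columns of $O$ has expected squared Frobenius norm $\lesssim nq^{-s_0}$ on $\mathcal D$. The other part has rank $n^{o(1)}$ and, on $\Omega$, Frobenius norm $\lesssim\sqrt n$. These parts are negligible in (11), by $\|T\|_F\lesssim\sqrt n$ and by (10) respectively.

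Since $\|\tilde\Delta\|_F\lesssim\sqrt n$ on $\mathcal E$, we may now replace $\Omega$ by $\mathcal E$. So (11) is $\approx-\mathbb E\,\mathbf 1_{\mathcal E}\zeta\sum\Theta$, where each crossing contributes
$$\Theta=\frac rn\,\mathbb E_{ab}\sum_{u,v,u',v'}U_i(u,a)U_{i'}(u',e)\,U_j(v,b)U_{j'}(v',e')\,Y(u,v)V(u',v')\,(RB)(u',u)R(v,v').$$

**Step 4: Old edges and reversed edges.** A crossing of $a\bar a$ does not depend on $b$, and $\|\mathbb E_bT\|_F\lesssim n^{1/4}$. Hence $|\Theta|\lesssim n^{-1/4}$. The edge $b\bar b$ is symmetric.

Next let $(e,e')$ be $(b,a)$ or $(\bar b,\bar a)$. Averaging over $a$ and $b$ gives
$$\Theta=O(n^{-1})\sum P(u,v')\,\tilde P(v,u')\,Y(u,v)V(u',v')\,(RB)(u',u)R(v,v').$$
Here $P$ is the doubly stochastic multiple of $U_iU_{j'}^\top$ or of $A_{i+j'+1}$, and $\tilde P$ is defined likewise from $j,i'$. By Lemma 2, both are within operator norm $\lesssim n^{-1/4}$ of $J/n$.

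For fixed $u,v'$, the vectors $Y(u,\cdot)R(\cdot,v')$ and $V(\cdot,v')(RB)(\cdot,u)$ have norm $\lesssim1$. So replacing $\tilde P$ by $J/n$ changes $\Theta$ by $\lesssim n^{-1/4}$. The same argument with $v,u'$ fixed then replaces $P$. The remainder is $O(n^{-3})\operatorname{tr}(YRVRB)\lesssim1/n$. All these crossings are negligible.

**Step 5: Long overlaps.** Write $Q_{s,t}=Q_{s,t}(Y,V;RB,R)$. For $(e,e')=(\bar a,\bar b)$, identity (4) gives $\Theta=Q_{s,t}/(rn)$ with $s=i+i'+1$ and $t=j+j'+1$. For $(e,e')=(a,b)$, identity (5) gives
$$\Theta=\mu_k\sum_{s\le i+i'}\ \sum_{t\le j+j'}\mathbb P(\beta_s=i'-i)\,\mathbb P(\beta_t=j'-j)\,Q_{s,t}.\tag{12}$$
In both cases the coefficient of $Q_{s,t}$ is $O(q^{-(s+t)/2})$, with $s,t\le2h$ and $s+t\le2h+2K$.

Every nonzero term with $\max(s,t)>s_0$ has $s$ or $t$ in $(s_0,5h/4]$. This is clear in the first case. In (12), suppose for example that $s>5h/4$. Then $i'-i\ge h/4-O(1)$, so
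$$h/4-O(1)\le|j'-j|\le t\le3h/4+2K.$$

Suppose then that $s_0<s\le5h/4$, and put $M=q^{-s/2}A_s\circ(RB)$. Lemma 2(c) gives $\|M\|\lesssim1$. The columns of $RB$ have norm $\lesssim1$, so Lemma 4(a) gives
$$\mathbb E\,\mathbf 1_{\mathcal E}\frac{\|M\|_F^2}{n}\lesssim\mathbb E\,\mathbf 1_{\mathcal E}\max_{u'}\frac{A_s(u',1)^2}{q^s}\lesssim\big(q^{-s/2}+q^{3s/2}n^{-2}\big)^{2/3}.$$
This is negligible. By Lemma 2(c) and tameness,
$$q^{-(s+t)/2}|Q_{s,t}|\lesssim n^{-1}\|MY\|_F\lesssim h^{C'}n^{-1/2}\|M\|_F+n^{-1}\|Y_2\|_F.$$
The implicit powers of $h$ do not depend on $C$, which is arbitrary. So the term is negligible in mean. The case of $t$ is symmetric.

**Step 6: Short overlaps.** Only the terms of (12) with $s,t\le s_0$ remain. For these, the restrictions $s\le i+i'$, $t\le j+j'$ and $i',j'\ge s_0$ hold whenever the coefficient is nonzero. Apply Lemma 5(b) and sum over $i',j'$. The coefficient of $\tau(A_sRB)\tau(A_tR)$ becomes
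$$\sum_{|k'|\le K}\mu_k\,\mathbb P(\beta=k'-k)\;\mathbb E^{s,t}\big[y(\mathsf N)\big(x(\mathsf N'+\mathbf e_{k'})-x(\mathsf N')\big)\big].$$
A Poisson variable $X$ of mean $\mu$ satisfies $\mathbb E[X\varphi(X)]=\mu\,\mathbb E\varphi(X+1)$. Apply this to the number of points at each site $(k,k')$. By (7), the displayed sum equals $\kappa_{w,x}(s,t)$. ∎

**Lemma 8.** *Every $C_{\mathbf d}$ with $|\mathbf d|\ge1$ is tame. Consequently, Proposition 7 holds for every fixed finite linear combination $w$ of Charlier polynomials of degree at least two.*

*Proof.* For $C_{\mathbf e_k}$ take $Y_1=A^\circ_{h+k}$. Then $Y_2$ is the truncation error. Hölder's inequality and Lemmas 4(a) and 5(a) give $\mathbb E\,\mathbf 1_{\mathcal E}\|Y_2\|_F^2\lesssim n^{2-1/18}$.

Suppose $C_{\mathbf d}$ is tame. Put $w=C_{\mathbf d+\mathbf e_k}$ and $X=[w]/\sqrt n$. Apply Proposition 7 with $x=w$, $B=I$, $\zeta=1$ and $z=\mathrm i\eta$, where $\eta=h^{C'}$.

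We have $\eta R=\mathrm i(I-XR)$ and $\|XR\|_F\le h^{C_0}\sqrt n/\eta$, with $C_0$ independent of $C'$. By Lemmas 2(a) and 6, $\eta^2$ times the double sum in (8) equals $-\mathbb Ew^2+O(h^{C_0}/\eta+n^{-1/3})$. Taking real parts in Proposition 7 gives
$$\mathbb E\,\mathbf 1_{\mathcal E}\Big[\tau\Big(\frac{\eta^2X^2}{X^2+\eta^2}\Big)-\mathbb Ew^2\Big]=O(h^{C_0-C'}).$$
Lemma 5(b) with $s=t=0$ shows that $\tau(X^2)-\mathbb Ew^2$ is negligible in mean. Subtracting,
$$\mathbb E\,\mathbf 1_{\mathcal E}\,\tau\big(X^2\mathbf 1_{|X|>\eta}\big)\le2\,\mathbb E\,\mathbf 1_{\mathcal E}\,\tau\Big(\frac{X^4}{X^2+\eta^2}\Big)=O(h^{C_0-C'}).$$
Splitting the spectrum of $X$ at $\pm\eta$ proves that $w$ is tame. ∎

### E. Proof of Theorem 1

The event $\mathcal E$ has probability tending to one under $\mathcal G_{n,r}$, and its probability in the configuration model is bounded below. It therefore suffices to prove the estimates on $\mathcal E$.

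**Step 1: Polynomial approximation.** Fix $\varepsilon>0$. Choose a finite combination $w_\varepsilon$ of Charlier polynomials of degree at least two with $\|w_f-w_\varepsilon\|_2\le\varepsilon$. Take $K$ large, and set
$$x=\bar f+\sum_{|k|\le K}c_kC_{\mathbf e_k}+w_\varepsilon .$$
At finite $n$ we keep these coefficients and use the Charlier polynomials for $\gamma_n$. We claim that
$$\limsup_n\ n^{-2}\,\mathbb E\,\mathbf 1_{\mathcal E}\big(\|D_f-[x]\|_F^2+\|W-[w_\varepsilon]\|_F^2\big)\le C\varepsilon^2.\tag{13}$$

Let $f_K(N)$ be the value of $f$ at the least $k\in[-K,K]$ with $N_k>0$, and let $f_K(0)=0$. Then $f_K(N(u,v))=D_f(u,v)$ when $|\mathrm{SPD}(u,v)-h|\le K$. Likewise $f_K(\mathsf N)=f(\delta)$ when $|\delta|\le K$. By Lemma 2(d) and the exponential tails of $\delta$, the exceptional cases contribute at most $\varepsilon^2$ once $K$ is large. Lemma 5(a) transfers the bound $\|f_K-x\|_2\le C\varepsilon$ to the graph, which handles the first term of (13).

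By Lemma 2(a), the terms of $F$ with $|k|>K$ have total Frobenius norm at most $Cn\sum_{|k|>K}|c_k|q^{k/2}$. This is at most $\varepsilon n$ for large $K$. The other terms differ from $c_k[C_{\mathbf e_k}]$ by the truncation errors bounded in Lemma 8. This proves (13).

**Step 2: Parts (i) and (ii).** Apply Lemma 5(b) with $M_1=M_2=J$, use (13), and let $\varepsilon\to0$. We obtain $n^{-2}\|D_f-\bar fJ\|_F^2\to\sigma^2$ and, for fixed $s,t$,
$$n^{-2}\operatorname{tr}(A_sWA_tW)\to\kappa(s,t)\,n_sn_t=\iint p_s(\theta)p_t(\theta')S(\theta,\theta')\,\rho(d\theta)\rho(d\theta').$$
These are polynomial moments of the measure that gives mass $n^{-2}\langle\phi_\alpha,W\phi_{\alpha'}\rangle^2$ to $(\lambda_\alpha,\lambda_{\alpha'})\in[-r,r]^2$. This proves (ii) and shows that $S\ge0$. Taking $s=t=0$ gives $n^{-2}\|W\|_F^2\to\sigma^2-\sigma_1^2$.

In the basis $(\phi_\alpha)$, every matrix in $\mathcal S$ is supported on
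$$\{\lambda_\alpha=\lambda_{\alpha'}\}\cup\{\lambda_\alpha=r\}\cup\{\lambda_{\alpha'}=r\}.$$
This is a closed set of limiting measure zero. Hence the projection of $W$ onto $\mathcal S$ has Frobenius norm $o(n)$. Since $\bar fJ+F\in\mathcal S$, the limit in (i) follows.

Suppose $\sigma_1=\sigma$. Then adding a point to $\mathsf N_k$ changes $f(\delta)$ by $c_k$ almost surely. On $\{\delta\le k\}$ it changes nothing, so every $c_k$ vanishes. This forces $f$ to be constant, a contradiction.

**Step 3: A self-consistent identity.** Fix $z$ with $\operatorname{Im}z\ge1$, and let $B=\chi(A)$ be as in Proposition 7, with $\|\chi\|_\infty$ bounded. Apply Lemma 8 to $w_\varepsilon$ and $x$, taking $\zeta$ to be the complex conjugate of $\mathrm{Err}$.

This choice of $\zeta$ is allowed. Lemmas 2(a) and 6 give $|\zeta|\lesssim1$. Each of $[w_\varepsilon]/\sqrt n$, $R$, $B$ and $A_s$ with $s\le s_0$ has Frobenius norm at most $n^{1/2+o(1)}$. Each changes by at most $n^{o(1)}$ in that norm under the switching, and the last three have operator norm at most $n^{o(1)}$. Hence $|\zeta'-\zeta|\le n^{-1/2+o(1)}$. We conclude that $\mathbb E\,\mathbf 1_{\mathcal E}|\mathrm{Err}|^2\to0$.

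From now on let $R=(D_f/\sqrt n-z)^{-1}$. It differs from the previous resolvent by at most $\|D_f-[x]\|_F/\sqrt n$ in Frobenius norm. For $s\le s_0$ and any matrix $M$, Lemma 2(a) gives $|\tau(A_sM)|\le Cq^{s/2}\|M\|_F/\sqrt n$. So (13) and Lemma 6 allow us to let $\varepsilon\to0$ in (8).

Combine the result with $(\bar fJ+F+W)R/\sqrt n-zR=I$, in which the rank-one term contributes $O(n^{-1/2})$. In probability,
$$\tau\big((F/\sqrt n-z)RB\big)-\sum_{s,t\le s_0}\kappa(s,t)\,\tau(A_sRB)\,\tau(A_tR)-\tau(B)\ \to\ 0.\tag{14}$$

**Step 4: Part (iii).** Use the test matrices $B$ that multiply $\phi_\alpha$ by $\chi_0(\theta_\alpha)e^{\mathrm ilh\theta_\alpha}$. Here $l\in\mathbb Z$, and $\chi_0$ ranges over a countable dense family of smooth functions compactly supported in $(0,\pi)$.

By rigidity and the Riemann–Lebesgue lemma, the empirical law of $(\theta_\alpha,h\theta_\alpha\bmod2\pi)$ converges to $\rho\otimes\mathrm{Unif}$. By (1), $F/\sqrt n$ multiplies $\phi_\alpha$ by $\operatorname{Im}(e^{\mathrm ih\theta_\alpha}g(\theta_\alpha))+o(1)$, uniformly on the support of $\chi_0$.

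Every subsequence has a further subsequence along which (14) holds almost surely, for all these tests and a countable dense set of $z$ with $\operatorname{Im}z\ge1$. Weight the empirical law above by $\langle\phi_\alpha,R\phi_\alpha\rangle$. Any limit point has a density $\tilde m(\theta,\vartheta)$ with respect to $\rho\otimes\mathrm{Unif}$, with $\operatorname{Im}\tilde m\ge0$ and $|\tilde m|\le1/\operatorname{Im}z$.

Let $m$ be the average of $\tilde m$ over $\vartheta$. By Lemma 6 and dominated convergence, (14) becomes
$$\big(\operatorname{Im}(e^{\mathrm i\vartheta}g(\theta))-z-(Sm)(\theta)\big)\,\tilde m(\theta,\vartheta)=1\quad\text{almost everywhere.}$$
Solving for $\tilde m$ and averaging over $\vartheta$ gives (3).

Since $S\ge0$, the right side of (3) is a contraction on the bounded functions with nonnegative imaginary part whenever $(\operatorname{Im}z)^2>\|S\|_\infty$. The solution is therefore unique for such $z$.

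The overlap measures in (iii) are tight, by part (i) and rank-one interlacing. Any limit point has the form $\rho(d\theta)\nu_\theta(d\omega)$. Its Stieltjes transforms satisfy (3) on the chosen countable set, and hence on the whole upper half-plane by analyticity. Uniqueness for large $\operatorname{Im}z$ determines $\nu_\theta$. ∎

## V. Consequences and Analysis

### A. The Distance Matrix

**Corollary 1.** *Take $f(k)=k$ in Theorem 1. The following limits hold in probability.*

*(a) The law $\nu$ is symmetric, has no atoms, and has variance $\sigma^2$. The matrix $D$ has $(\frac12+o(1))n$ positive and $(\frac12+o(1))n$ negative eigenvalues. Its energy satisfies $n^{-3/2}\|D\|_1\to\int|\omega|\,\nu(d\omega)$.*

*(b) As $\omega_0\to\infty$, we have $\nu(|\omega|>\omega_0)\sim C_*\omega_0^{-3}$, where*
$$C_*=\frac{8r(q-1)\gamma^{3/2}}{9\pi^2q^2}\big(|\hat c(0)|^3+|\hat c(\pi)|^3\big)>0.$$
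*For every $r$, the constant $C_*$ is a nonconstant function of $\gamma$. So the spectral distribution of $D/\sqrt n$ does not converge along the full sequence of $n$.*

*(c) For $0<\varepsilon<1$,*
$$n^{-2}\min_{\operatorname{rank}M\le\varepsilon n}\|D-(h+\bar f)J-M\|_F^2\to\sigma^2-\mathsf e(\varepsilon),$$
*where $\mathsf e(\varepsilon)\sim3C_*^{2/3}\varepsilon^{1/3}$ as $\varepsilon\to0$. In particular, every matrix of rank $o(n)$ approximates $D$ with mean-square error at least $\sigma^2-o(1)$.*

*Proof.* If $m(\theta,z)$ solves (3), so does $-\overline{m(\theta,-\bar z)}$. Hence $\nu$ is symmetric. Equation (3) also gives $|m|\le(|g|\operatorname{Im}z)^{-1/2}$, so $\nu_\theta$ has no atoms when $g(\theta)\ne0$. The function $\hat c$ is analytic and not identically zero, so $g$ has finitely many zeros. Since $D-D_f=hJ$ has rank one, the inertia statement follows.

Steps 3 and 4 above apply equally to $W$ alone, with $x=w_\varepsilon$. They give the equation $m=-1/(z+Sm)$. Put $s_*=\|S\|_\infty^{1/2}$. For $|z|>2s_*$ the right side is a contraction on $\{\|m\|_\infty\le2/|z|\}$. Its fixed point is analytic in $z$, and real for real $z$.

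The limiting law of $W/\sqrt n$ is therefore supported in $[-2s_*,2s_*]$. Expanding at infinity shows that its second moment is $\iint S\,d\rho\,d\rho=\lim n^{-2}\|W\|_F^2$. It follows that
$$W=W_1+W_2,\qquad\|W_1\|\le3s_*\sqrt n,\qquad\operatorname{rank}W_2=o(n),\qquad\|W_2\|_F=o(n).\tag{15}$$

The limiting spectral law of $F/\sqrt n$ is that of $|g(\theta)|\cos\vartheta$ under $\rho\otimes\mathrm{Unif}$. By Parseval's identity its second moment is $\sigma_1^2$. By rigidity and orthogonality of the $p_\ell$, this is also $\lim n^{-2}\|F\|_F^2$.

Thus the squared eigenvalues of $F/\sqrt n$ are uniformly integrable. By (15), so are those of $(F+W)/\sqrt n$. This gives the variance of $\nu$. It also gives the energy, since $\|(h+\bar f)J\|_1=O(nh)$.

By (15) and Weyl's inequalities, $\nu(|\omega|>\omega_0)$ lies between the probabilities that $|g\cos\vartheta|$ exceeds $\omega_0+3s_*$ and $\omega_0-3s_*$. Near $\theta=0$,
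$$|g|\sim\frac{\sqrt\gamma\,(1-q^{-1})\,|\hat c(0)|}{\theta},\qquad \frac{d\rho}{d\theta}\sim\frac{2r\theta^2}{\pi q(1-q^{-1})^2}.$$
The endpoint $\pi$ is analogous. Using $\mathbb E|\cos\vartheta|^3=4/(3\pi)$ gives $C_*$. It is positive because every $c_k$ is negative.

Poisson summation gives
$$\hat c(\theta)=\frac{-1}{(1-q^{-1/2}e^{-\mathrm i\theta})\log q}\sum_{l\in\mathbb Z}\Gamma(a_l)\,\Lambda_0^{-a_l},\qquad a_l=\frac12+\mathrm i\,\frac{\theta+2\pi l}{\log q}.\tag{16}$$
Regard $\sqrt\gamma\,\hat c(0)$ and $\sqrt\gamma\,\hat c(\pi)$ as real-analytic functions of $\log_q\gamma\in\mathbb R$. The first is periodic and never zero. The second is not identically zero and changes sign under a shift by one, so it has a zero of odd order. At that zero $C_*$ is not analytic. Since $C_*$ has period one, it is nonconstant on $[1/q,1]$, and every point of that interval is a limit point of $\gamma_n$.

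Finally, the Eckart–Young theorem and uniform integrability give the limit in (c), with
$$\mathsf e(\varepsilon)=\int_{|\omega|>\omega_\varepsilon}\omega^2\,\nu(d\omega),\qquad \nu(|\omega|>\omega_\varepsilon)=\varepsilon .$$
Its asymptotics follow from (b). ∎

### B. Explicit Values

For $f(k)=k$,
$$\sigma_1^2=\sum_{l,l'}e^{-\Lambda_l-\Lambda_{l'}}\Lambda_{\min(l,l')}.$$
Its average over one period of $\log_q\gamma$ is $(\log q)^{-1}\sum_{d\in\mathbb Z}(1+q^{|d|})^{-1}$. For $r=3$ the dependence on $\gamma$ is invisible to three decimals. Evaluating the formulas gives $\sigma^2\approx3.507$ and $\sigma_1^2\approx2.927$. The best Laplacian kernel thus explains about 83.5% of the variance of the distance on a random cubic graph.

## VI. Conclusions and Limitations

On a random regular graph, the distance between typical nodes is the sum of an explicit Laplacian filter and a residual of comparable size. The two together determine the distance spectrum through (3).

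### A. Technical Discussions

No link of polynomial growth turns typical distances into a Laplacian kernel, because the error in Theorem 1(i) is always positive. The part that is spectral is also far from a heat kernel. It oscillates like $\sin(h\theta)$, with the Gamma-function envelope (16).

A node embedding of dimension $d$ with a bilinear or squared-Euclidean decoder produces a matrix of rank at most $d+3$, even with an additive offset. By Corollary 1(c), such an embedding needs dimension linear in $n$ to explain a fixed fraction of the variance. This applies to learned embeddings as well as Laplacian ones.

Isomap [6] diagonalizes the doubly centred matrix $-\frac12D\circ D$. Since
$$D\circ D=h^2J+2hD_{f(k)=k}+D_{f(k)=k^2},$$
its eigenvalues divided by $h\sqrt n$ also have limiting law $\nu$. Asymptotically half of them are negative.

### B. Existing Limitations

The results concern weak limits and mean-square errors. They do not locate individual extreme eigenvalues. They also do not restrict nonlinear decoders: the heat kernel at sufficiently small times determines all distances exactly. Links that grow exponentially towards short distances are not covered, and neither are growing or unequal degrees.

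### C. Future Extensions

The filter suggests that the extreme nontrivial distance eigenvalues have order $\sqrt n\log n$. Proving the upper bound would require control of $\|W\|$, which (15) does not provide. For irregular graphs, local growth rates should contribute additional low-rank terms, and the radial functions $p_s$ would need a replacement.
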